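\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\endpf{\hfill$\blacksquare$}
\begin{document}
\title{Approximate Periodic Solutions of a Parabolic Equation: the Sharp Order of the Number of Modes, and Generic Uniqueness in Least Squares Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} A solution of a parabolic equation is $K$-approximate periodic if all its modes except the first $K$ agree at the times $0$ and $T$. Let $K_0$ be the least integer from which on such solutions exist and are determined by their first $K$ initial modes, for every potential in the ball of radius $M$ of $L^\infty(0,T;L^q)$, $q>1$. For $q>n/2$ we determine $1+K_0$ up to a constant factor, uniformly in $M\ge1$ and $T>0$. For large $M$ it grows exponentially in $TM^{2q/(2q-n)}$. For $q=n/2$ we find the radius below which $K_0$ is finite and above which it is infinite. We then take Lipschitz leading coefficients, $n/2<q<\infty$ and $K\ge K_0$, and study a uniqueness question of L.~Lei. The least squares identification problem has a unique and stable minimizer for generic pairs of source term and observation. If $K\ge1$, every source term admits an observation with two minimizers.

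\medskip
{\bf Key words.} Approximate periodic solution, parabolic equation, critical potential, identification of parameters, generic uniqueness.

\medskip
{\bf AMS subject classification.} 35K20, 35B10, 35R30, 49K40.

\section{Introduction}

Fix a bounded domain $\Omega\subset{\bf R}^n$, a nonempty open set $\omega\subset\Omega$ and a time $T>0$. Put $Q=\Omega\times(0,T)$ and $Q^\omega=\omega\times(0,T)$. No smoothness of $\partial\Omega$ is required. We study the equation
\[
u_t+L_0u+e(x,t)u=f\ \text{ in }Q,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\tag{1.1}
\]
where $L_0u=-D_j(a^{ij}(x)D_iu)+a^0(x)u$. All coefficients are real, $\|\cdot\|_r$ is the norm of $L^r(\Omega)$, and $\|\cdot\|=\|\cdot\|_2$. Our standing assumptions are:

\medskip
\noindent (I): $a^{ij}=a^{ji}$ and $a^0$ belong to $L^\infty(\Omega)$, and $(a^{ij})$ is uniformly elliptic;

\noindent (II): $1<q\le\infty$, $M>0$, and $e\in{\cal M}_q=\{e:\ \|e(\cdot,t)\|_q\le M\text{ for a.e. }t\}$.

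\medskip
\noindent We take $f\in Y=L^2(0,T;H^{-1}(\Omega))$, and look for solutions in
\[
W=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subset C([0,T];L^2(\Omega)).
\]

Because of resonance, (1.1) need not have a periodic solution. Lei [10] proposed to ask for periodicity of the high modes only. Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $L_0$, with orthonormal eigenfunctions $X_j$. Let $P=P_K$ be the orthogonal projection onto the span of $X_1,\dots,X_K$, and let $\Pi=\Pi_K=I-P_K$.

\bigskip
{\bf Definition 1.1.} {\it A solution of (1.1) is $K$-approximate periodic if $\Pi u(0)=\Pi u(T)$. The integer $K\ge0$ is admissible if, for all $e\in{\cal M}_q$, $f\in Y$ and $a_I=(a_1,\dots,a_K)\in{\bf R}^K$, exactly one solution of (1.1) satisfies
\[
(u(0),X_j)=a_j\quad(j\le K),\qquad \Pi u(0)=\Pi u(T).\tag{1.2}
\]
We denote by $K_0$ the least nonnegative integer such that all $K\ge K_0$ are admissible, with $K_0=\infty$ if there is none.}

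\bigskip
Theorem 1.2 of [10] gives $K_0<\infty$ and an energy estimate when $q>(n+2)/2$, the $a^{ij}$ are Lipschitz and $\partial\Omega$ is $C^2$. We determine how far this result extends, and how large $K_0$ is. Let $B$ be the bilinear form of $L_0$, let $1/q+1/q'=1$, and set
\[
\Lambda=\Lambda(M)=\sup\{M\|v\|_{2q'}^2-B(v,v):\ v\in C_c^\infty(\Omega),\ \|v\|=1\},\tag{1.3}
\]
\[
M_c=\sup\{M\ge0:\ \Lambda(M)<\infty\}.
\]
By Lemma 2.1 below, $M_c=\infty$ for $q>n/2$, $M_c=0$ for $q<n/2$, and $0<M_c<\infty$ for $q=n/2$. In the last case, for $L_0=-\Delta+a^0$, the number $M_c$ is the best Sobolev constant $S_n=\inf\|\nabla v\|^2/\|v\|^2_{2n/(n-2)}$.

\bigskip
{\bf Theorem 1.2.} {\it (i) If $M<M_c$, then $K_0<\infty$. For $K\ge K_0$ the solution of (1.1), (1.2) satisfies
\[
\sup_{0\le t\le T}\|u(t)\|^2+\int_0^T\|\nabla u\|^2dt\le C\big(|a_I|^2+\|f\|_Y^2\big),\tag{1.4}
\]
where $C$ depends only on $L_0,\Omega,q,M,T$.

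(ii) If $M>M_c$, then $K_0=\infty$. For each $K$ with $\lambda_{K+1}>0$, uniqueness fails for some bounded time-independent $e\in{\cal M}_q$.

(iii) If $M=M_c$, there is no $K$ for which (1.4) holds uniformly over the bounded potentials in ${\cal M}_q$.}

\bigskip
For $q>n/2$ we put
\[
\gamma=1-\frac n{2q},\qquad \mu=M^{1/\gamma},\qquad
\sigma=\min\Big\{1,\ 1+\frac n4-\frac n{2q}\Big\}.
\]
Thus $\sigma>0$, and $\sigma=1$ when $q\ge2$. The following is our main result.

\bigskip
{\bf Theorem 1.3.} {\it Let $q>n/2$, $M\ge1$ and $T>0$. If $\Lambda<0$, then $K_0=0$. If $\Lambda\ge0$, then
\[
c\,\mu^{n/2}\exp\Big(\frac{nT\Lambda}{4\sigma}\Big)\le 1+K_0\le C\,\mu^{n/2}\exp\Big(\frac{nT\Lambda}{4\sigma}\Big),\tag{1.5}
\]
where $c,C>0$ depend only on $L_0,\Omega,q$.}

\bigskip
Let $\kappa_{n,q}$ be the supremum of $\|v\|_{2q'}^2-\|\nabla v\|^2$ over $v\in C_c^\infty({\bf R}^n)$ with $\|v\|=1$, the norms being taken over ${\bf R}^n$.

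\bigskip
{\bf Corollary 1.4.} {\it Let $n/2<q<\infty$, $a^{ij}\in C(\overline\Omega)$ and $D=\min_{\overline\Omega}\det(a^{ij})$. For each $T>0$,
\[
\lim_{M\to\infty}\frac{\log K_0}{M^{2q/(2q-n)}}=\frac{nT}{4\sigma}\,\kappa_{n,q}\,D^{-1/(2q-n)}>0.
\]}

We turn to identification. Fix $K\ge K_0$ and data $d=(f,\widetilde u)$ in the space $Z=L^2(Q)\times L^2(Q^\omega)$.

\medskip
{\it Problem $(P)$.} Minimize $J(e,a_I;d)=\int_{Q^\omega}|u-\widetilde u|^2dxdt$ over $(e,a_I)\in{\cal M}_q\times{\bf R}^K$, where $u$ solves (1.1), (1.2).

\medskip
Theorem 1.3 of [10] provides a minimizer, and the uniqueness of the minimizing potential is left open there. Call a subset of $Z$ {\it thin} if it is covered by countably many closed sets, each of which meets all lines of some fixed direction in at most countably many points. A thin set is meagre. It is also Haar null in the sense of [1].

\bigskip
{\bf Theorem 1.5.} {\it Let the $a^{ij}$ be Lipschitz and let $K\ge K_0$. Assume either that $n/2<q<\infty$, or that $q=n/2$ and $M$ is smaller than a positive constant depending on $L_0$ and $\Omega$.

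(i) Problem $(P)$ has a minimizer for every $d\in Z$.

(ii) For $d$ outside a thin set, the minimizer $(e^*,a_I^*)$ is unique, and $\|e^*(\cdot,t)\|_q=M$ for a.e.\ $t$. If $d_m\to d$ in $Z$ and $(e_m,a_I^m)$ is a minimizer for $d_m$, then $e_m\to e^*$ strongly in $L^q(Q)$ and $a_I^m\to a_I^*$.

(iii) If $K\ge1$, then for every $f\in L^2(Q)$ there is a $\widetilde u$ for which $(P)$ has two minimizers with different potentials and different states on $Q^\omega$.}

\bigskip
Part (ii) concerns the minimizer of $(P)$ for generic pairs $(f,\widetilde u)$. It does not assert that an exact observation determines the potential which produced it.

The closest earlier work is [10], which we cite with the numbering of its arXiv version. The first order terms there add up to $-({\rm div}\,b)u$, so they are included in $a^0$. Approximate periodic solutions were later used for optimal control [12] and for stabilization [11]. In [11, Theorem 2.1] the solvability theorem is quoted from the journal version of [10] with $q>n/2$, so we do not regard that range of exponents as new. To our knowledge, the critical case, the size of $K_0$ and the uniqueness question have not been treated before.

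A count of the modes with $\lambda_j\le\Lambda$ suggests that $K_0$ has order $\mu^{n/2}$, while the Gronwall argument of [10] produces an exponential factor. Theorem 1.3 shows that such a factor is necessary and gives its exact rate. The reason is that a potential can pass from modes with eigenvalue about $\nu$ to a ground state at the cost of a factor $(\mu/\nu)^\sigma$. It can then amplify this state by $\exp(\Lambda T)$, and pass back at the same cost.

Several of our tools are borrowed. The quantity (1.3) comes from Keller's problem [7] of minimizing a ground state energy; its asymptotics for large $M$ on the sphere are in [5]. We use the unique continuation theorem of Koch and Tataru [8], and the compactness argument for Theorem 1.5(i) is that of [10]. Deducing generic uniqueness from differentiability of a value function is a classical idea, going back to Mazur and Asplund; see [6] for generic well-posedness. Here an additional argument is needed, because $J$ has no penalty on $e$ and sees only $Q^\omega$. The use of Chebyshev sets to prove non-uniqueness follows Christof and Hafemeyer [2], who treat functionals with a Tikhonov term.

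Section 2 contains the proof of Theorem 1.2. Theorem 1.3 and Corollary 1.4 are proved in Section 3, and Theorem 1.5 in Section 4.

\section{The solvability of the approximate periodic problem}

We start with the values of $M_c$ and $\Lambda$.

\medskip
{\bf Lemma 2.1.} {\it (a) We have $M_c=\infty$ if $q>n/2$, $M_c=0$ if $q<n/2$, and $0<M_c<\infty$ if $q=n/2$.

(b) Let $a^{ij}\in C(\overline\Omega)$ and $D=\min\det(a^{ij})$. If $q=n/2$, then $M_c=S_nD^{1/n}$. If $n/2<q<\infty$, then $\Lambda(M)/\mu\to\kappa_{n,q}D^{-1/(2q-n)}$ as $M\to\infty$.}

\medskip
{\it Proof of Lemma 2.1.} Let $\Lambda_0(M)$ be the supremum (1.3) for $-\Delta$ on ${\bf R}^n$. The dilation $v\mapsto s^{n/2}v(s\,\cdot)$ preserves $\|v\|$. It multiplies $\|v\|_{2q'}^2$ by $s^{n/q}$ and $\|\nabla v\|^2$ by $s^2$. Together with the Gagliardo--Nirenberg and Sobolev inequalities, this gives three cases:
\begin{itemize}
\item if $q>n/2$, then $\Lambda_0(M)=\kappa_{n,q}\mu$ with $0<\kappa_{n,q}<\infty$;
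\item if $q=n/2$ and $M\le S_n$, then $\Lambda_0(M)=0$;
\item otherwise $\Lambda_0(M)=\infty$.
\end{itemize}
The lower bounds in the first and third cases come from dilates of fixed test functions, with $s=\mu^{1/2}$ and $s\to\infty$ respectively. For large $s$, translates of these functions fit in any given ball. Hence (a) follows from ellipticity.

For a constant coefficient matrix $A$, a linear change of variables replaces $A$ by the identity and $M$ by $M(\det A)^{-1/(2q)}$. Place the above test functions in a small ball of $\Omega$ near a minimum point of $\det(a^{ij})$. This gives $M_c\le S_nD^{1/n}$ for $q=n/2$, and the lower bound for the limit in (b) for $q>n/2$.

Conversely, take a finite smooth partition $\sum\eta_k^2=1$ on $\overline\Omega$. Then
\[
\|v\|_{2q'}^2\le\sum_k\|\eta_kv\|_{2q'}^2,\qquad B(v,v)\ge\sum_kB(\eta_kv,\eta_kv)-C\|v\|^2 .
\]
Given $\varepsilon>0$, choose the supports small and freeze the coefficients on each of them. We get $\Lambda(M)\le\Lambda_0((1+\varepsilon)MD^{-1/(2q)})+C_\varepsilon$, which completes (b). \endpf

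\medskip
Suppose that $M<M'<M_c$, so that $q\ge n/2$. For $e\in{\cal M}_q$, H\"older's inequality gives $|(ev,w)|\le M\|v\|_{2q'}\|w\|_{2q'}$, and
\[
B(v,v)+(ev,v)\ge\Big(1-\frac M{M'}\Big)B(v,v)-\frac M{M'}\Lambda(M')\|v\|^2 .
\]
These forms are thus bounded on $H_0^1$ and satisfy a G{\aa}rding inequality, uniformly in $e$. By Lions' theorem [13, Chapter 3], the initial value problem for (1.1) has a unique solution, and
\[
\|u\|_W\le C(\|u(0)\|+\|f\|_Y)\tag{2.1}
\]
uniformly in $e$. Let $U_e(t,s)$ be the evolution operator for $f=0$. The energy identity and the symmetry of the forms give
\[
\|U_e(t,s)\|\le\exp(\Lambda(t-s)),\qquad U_e(t,s)^*=U_{\check e}(t,s),\quad \check e(\tau)=e(t+s-\tau).\tag{2.2}
\]
Taking $q=\infty$, we see that these facts and the next lemma cover every bounded potential.

\medskip
{\bf Lemma 2.2.} {\it Let $M<M_c$. Let $u_m$ solve (1.1) with $e_m\in{\cal M}_q$ and $f_m\to f$ in $Y$, and suppose that $\|u_m(0)\|$ is bounded. Along a subsequence, $e_m\to e\in{\cal M}_q$ weakly-star, $u_m\to u$ weakly in $W$ and strongly in $L^2(Q)$, and $u_m(t)\to u(t)$ weakly in $L^2(\Omega)$ for each $t$. The limit solves (1.1). If $u=0$, then $\|u_m(T)\|\to0$.}

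\medskip
{\it Proof of Lemma 2.2.} The weak limits exist by (2.1). The embedding $H_0^1\subset L^{\max\{2,q'\}}$ is compact, so the Aubin--Lions lemma gives $u_m\to u$ in $L^2(0,T;L^{\max\{2,q'\}})$. Hence $\int_Qe_mu_m\varphi\to\int_Qeu\varphi$ for $\varphi\in C_c^\infty(Q)$, and $u$ solves (1.1). If $u=0$, then $f=0$. The last assertion then follows by integrating the energy estimate $\|u_m(T)\|^2\le C(\|u_m(s)\|^2+\|f_m\|_Y^2)$ over $0<s<T$. \endpf

\medskip
In particular $U_e(t,s)$ is compact for $t>s$. Problem (1.1), (1.2) is a linear equation for $\Pi u(0)$, with operator $I-\Pi U_e(T,0)\Pi$. By the Fredholm alternative, for $M<M_c$,
\[
K\text{ is admissible}\iff 1\text{ is not an eigenvalue of }\Pi U_e(T,0)\Pi\text{ for any }e\in{\cal M}_q.\tag{2.3}
\]
The next lemma produces this eigenvalue by reflection in time. It holds for every $M$.

\medskip
{\bf Lemma 2.3.} {\it Let $\lambda_{K+1}>0$. Then $K$ is not admissible in each of the following cases.

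(a) $\|\Pi U_e(T/2,0)\|\ge1$ for some bounded $e\in{\cal M}_q$.

(b) Some bounded $v\in H_0^1$ satisfies $v=\Pi v\ne0$ and $B(v,v)\le M\|v\|_{2q'}^2$.

\noindent In case (b), uniqueness fails for a bounded time-independent potential.}

\medskip
{\it Proof of Lemma 2.3.} (a) By Duhamel's formula, $R_s=U_{se}(T/2,0)$ is norm continuous in $s\in[0,1]$. Since $\|\Pi R_0\|=\exp(-\lambda_{K+1}T/2)<1$, there is an $s$ with $\|\Pi R_s\|=1$. Put $\hat e(t)=se(|t-T/2|)$, so that $\hat e\in{\cal M}_q$. By (2.2),
\[
\Pi U_{\hat e}(T,0)\Pi=(\Pi R_s)(\Pi R_s)^* .
\]
This operator is compact, self-adjoint and nonnegative, and has norm one. So it has the eigenvalue $1$. An eigenvector is the initial value of a nonzero solution of (1.1), (1.2) with $f=0$ and $a_I=0$.

(b) Define
\[
V_v=-M\big(|v|/\|v\|_{2q'}\big)^{2q'-2}\qquad(V_v=-M\text{ if }q=\infty).\tag{2.4}
\]
Then $\|V_v\|_q=M$ and $(V_vv,v)=-M\|v\|_{2q'}^2$. Apply Jensen's inequality to the spectral measure of $v$ for $L_0+V_v$. It gives $(U_{V_v}(T/2,0)v,v)\ge\|v\|^2$. Since $v=\Pi v$, part (a) applies with $e=V_v$. \endpf

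\medskip
{\it Proof of Theorem 1.2.} (i) If $K_m\to\infty$, unit vectors in the ranges of $\Pi_{K_m}$ tend weakly to zero. By Lemma 2.2 and uniqueness for the initial value problem,
\[
\sup_{e\in{\cal M}_q}\|U_e(T,0)\Pi_K\|\to0\qquad(K\to\infty).
\]
Hence $K_0<\infty$ by (2.3).

Suppose that (1.4) fails. By (2.1), there are $K_m\ge K_0$ and corresponding solutions with $\|u_m(0)\|=1$ and $|a_I^m|+\|f_m\|_Y\to0$. We may assume that $K_m$ is constant or tends to infinity, and that $u_m\to u$ as in Lemma 2.2. In the first case $u=0$ by admissibility. In the second case $u(0)=0$, so again $u=0$. Then
\[
1=|a_I^m|^2+\|\Pi_{K_m}u_m(T)\|^2\to0,
\]
a contradiction.

(ii) Whenever $M_c<\infty$, we have $\Lambda(M_c+1/m)=\infty$. So there are $v_m\in C_c^\infty(\Omega)$ with
\[
\|v_m\|_{2q'}=1,\qquad B(v_m,v_m)+m\|v_m\|^2\le M_c+1/m.\tag{2.5}
\]
They are bounded in $H_0^1$ and tend to zero in $L^2$. The $X_j$ are bounded functions (see [3]), so for fixed $K$ we have $Pv_m\to0$ in $H_0^1\cap L^\infty$. Thus $\|\Pi v_m\|_{2q'}\to1$ and $B(\Pi v_m,\Pi v_m)\le M_c+o(1)$. For large $m$, Lemma 2.3(b) applies to $\Pi v_m$.

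(iii) Here $q=n/2$. Take $v_m$ from (2.5), and put $H_m=L_0+V_{v_m}$. These operators are uniformly bounded from $H_0^1$ to $H^{-1}$. For every $M'<M_c$,
\[
\langle H_mz,z\rangle\ge-(M_c-M')\|z\|_{2q'}^2-\Lambda(M')\|z\|^2 .
\]
Therefore $\liminf\langle H_mz_m,z_m\rangle\ge0$ whenever $z_m\to0$ weakly in $H_0^1$.

Since $v_m\to0$ in $L^{2q'-1}$, we have $H_mv_m\to0$ weakly in $H^{-1}$. So $w_m=(-\Delta)^{-1}H_mv_m\to0$ weakly in $H_0^1$. For a small fixed $s>0$, the functions $z_m=v_m-sw_m$ satisfy
\[
\langle H_mz_m,z_m\rangle\le\frac1m-(2s-Cs^2)\|\nabla w_m\|^2\le\frac1m-s\|\nabla w_m\|^2 .
\]
It follows that $\|H_mv_m\|_{H^{-1}}=\|\nabla w_m\|\to0$. The stationary solutions $u=v_m$, with $e=V_{v_m}$ and $f=H_mv_m$, now violate (1.4). Indeed $|a_I|\le\|v_m\|\to0$, while $\|\nabla v_m\|^2\ge S_n$. \endpf

\section{The size of $K_0$}

In this section $q>n/2$ and $M\ge1$. Positive constants $c,C$ depend only on $L_0,\Omega,q$. Write
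\[
\nu=(K+1)^{2/n},\qquad S(t)=\exp(-tL_0),\qquad \rho=\min\{q,2\},\qquad \frac1r=\frac1\rho-\frac1q .
\]
Then $2\le r\le\infty$ and $\sigma=1-\frac n2(\frac1\rho-\frac12)$. We first collect some standard estimates.

The form $B(v,v)+\|a^0\|_\infty\|v\|^2$ is comparable with $\|\nabla v\|^2$. The min-max principle, with one cube inside $\Omega$ and one containing it, gives $c\nu\le\lambda_{K+1}+\|a^0\|_\infty\le C\nu$. Hence
\[
c\nu\|\Pi v\|^2\le\|\nabla\Pi v\|^2\le C\|\nabla v\|^2,\qquad \|\Pi S(t)\|\le C\exp(-c\nu t)\quad(0\le t\le1).\tag{3.1}
\]
Write $\|\cdot\|_{\alpha\to\beta}$ for the operator norm from $L^\alpha$ to $L^\beta$. The Dirichlet semigroup satisfies [3, Chapter 2]
\[
\|S(t)\|_{\alpha\to\beta}\le Ct^{-\frac n2(\frac1\alpha-\frac1\beta)}\qquad(0<t\le1,\ 1\le\alpha\le\beta\le\infty).\tag{3.2}
\]
Splitting $S(t)=S(t/2)S(t/2)$, we obtain
\[
\int_0^1\|\Pi S(t)\|_{\rho\to2}\,dt\le C\int_0^1t^{\sigma-1}\exp(-c\nu t)\,dt\le C\nu^{-\sigma}.\tag{3.3}
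\]
The factorization $P=S(1/\nu)[\exp(2L_0/\nu)P]S(1/\nu)$ gives $\|P\|_{2\to\infty}\le C\nu^{n/4}$, and $\|P\|_{1\to\beta}\le C\nu^{\frac n2(1-1/\beta)}$ for $\beta\ge2$. Put $h=\varepsilon_0\nu^{-1/2}$, with a small constant $\varepsilon_0$. Then $\Omega$ contains a ball of radius $h$, and
\[
\sum_{j\le K}X_j^2\le C\nu^{n/2}\ \text{ a.e.},\qquad \|Pv\|_\beta\le\tfrac12\|v\|_\beta\quad(\beta=2,\ 2q').\tag{3.4}
\]
Here $v$ is any function vanishing outside a ball of radius $h$, and we used $\|v\|_1\le Ch^{n(1-1/\beta)}\|v\|_\beta$.

The Gagliardo--Nirenberg and Young inequalities give, for $v\in H_0^1$,
\[
\|v\|_{2q'}^2\le C\|v\|^{2\gamma}\|\nabla v\|^{2-2\gamma},\qquad
B(v,v)-2M\|v\|_{2q'}^2\ge c\|\nabla v\|^2-C\mu\|v\|^2.\tag{3.5}
\]
Moreover,
\[
c\mu\le\Lambda+\lambda_1\le C\mu,\qquad |\Lambda|\le C\mu.\tag{3.6}
\]
The upper bound follows from (3.5). For the lower bound, test (1.3) with the dilates from Lemma 2.1 when $\mu$ is large, and with $X_1$ otherwise. Finally, interpolation shows that
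\[
\|v\|\le N,\quad \|v\|_\infty\le N\mu^{n/4}\quad\Longrightarrow\quad M\|v\|_r\le N\mu^\sigma.\tag{3.7}
\]

We now prove the upper bound in (1.5). The first lemma holds on every time interval.

\medskip
{\bf Lemma 3.1.} {\it Let $e\in{\cal M}_q$ and $u(t)=U_e(t,0)u_0$, where $\|u_0\|=1$. Then
\[
\|u(t)\|_\infty\le C\mu^{n/4}\exp(\Lambda t)\qquad(t\ge1/\mu),\tag{3.8}
\]
\[
\|\Pi u(t)\|\le C(\mu/\nu)^\sigma\exp(\Lambda t)\qquad(t\ge2/\mu).\tag{3.9}
\]}

{\it Proof of Lemma 3.1.} By truncation and Lemma 2.2, we may assume that $e$ is bounded. Let $\tau=\varepsilon/\mu$ with $0<\varepsilon\le1$, and put $N=\sup_{0<t\le\tau}t^{n/4}\|u(t)\|_\infty$. This is finite, since $|u(t)|\le\exp(t\|e\|_{L^\infty})S(t)|u_0|$. For $t\le\tau$, Duhamel's formula on $(t/2,t)$, with (2.2), (3.2) and (3.6), gives
\[
\|u(t)\|_\infty\le Ct^{-n/4}+CM\int_{t/2}^t(t-s)^{\gamma-1}\|u(s)\|_\infty ds .
\]
Thus $N\le C+C\varepsilon^\gamma N$, and $N\le C$ for a small fixed $\varepsilon$. Applying this on $(t-\tau,t)$ gives $\|u(t)\|_\infty\le C\mu^{n/4}\|u(t-\tau)\|$, which proves (3.8).

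Let $t\ge2/\mu$. For $t-1/\mu\le s\le t$, (3.7) and (3.8) give
\[
\|e(s)u(s)\|_\rho\le M\|u(s)\|_r\le C\mu^\sigma\exp(\Lambda t).
\]
Duhamel's formula on this interval, with (3.1) and (3.3), yields
\[
\|\Pi u(t)\|\le C\big(\exp(-c\nu/\mu)+(\mu/\nu)^\sigma\big)\exp(\Lambda t).
\]
This implies (3.9). \endpf

\medskip
{\bf Proposition 3.2.} {\it Let $\Lambda\ge0$ and $\nu_*=\mu\exp(\Lambda T/(2\sigma))$. There is $C_1=C_1(L_0,\Omega,q)$ such that every $K$ with $\nu\ge C_1\nu_*$ is admissible.}

\medskip
{\it Proof of Proposition 3.2.} Suppose first that $\mu T\ge4$. Apply (3.9) to $\Pi U_e(T,T/2)$ and, using (2.2), to the adjoint of $U_e(T/2,0)\Pi$. For large $C_1$ we get
\[
\|\Pi U_e(T,0)\Pi\|\le C(\mu/\nu)^{2\sigma}\exp(\Lambda T)=C(\nu_*/\nu)^{2\sigma}<1,
\]
and (2.3) applies.

Now let $\mu T<4$, and let $u$ solve (1.1), (1.2) with $f=0$ and $a_I=0$. Put $v=Pu$, $w=\Pi u$ and $E=\int_0^T\|u\|^2dt$. Since $u(0)=\Pi u(T)$, we have $\|u(0)\|\le\|u(T)\|$. The energy identity and (3.5) then give $\int_0^T\|\nabla u\|^2dt\le C\mu E$. By (3.1) and (3.5),
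\[
\int_0^T\|w\|^2dt\le C\frac\mu\nu E,\qquad M\int_0^T\|w\|_{2q'}^2dt\le C\Big(\frac\mu\nu\Big)^\gamma\mu E .
\]
Testing the equation with $v$ gives
\[
\frac12\frac d{dt}\|v\|^2\le-B(v,v)+2M\|v\|_{2q'}^2+M\|w\|_{2q'}^2\le C\mu\|v\|^2+M\|w\|_{2q'}^2 .
\]
As $v(0)=0$ and $\mu T<4$, Gronwall's inequality gives $\int_0^T\|v\|^2dt\le C(\mu/\nu)^\gamma E$. Altogether $E\le C(\mu/\nu)^\gamma E$. For large $C_1$ this forces $u=0$, and (2.3) applies again. \endpf

\medskip
For the lower bound we use the state which grows fastest.

\medskip
{\bf Lemma 3.3.} {\it There are a bounded potential $V$ with $\|V\|_q=M$ and a function $0\le\phi\in H_0^1$ with $\|\phi\|=1$ such that $(L_0+V)\phi=-\Lambda\phi$ and
\[
\|\nabla\phi\|^2\le C\mu,\qquad \|\phi\|_\infty\le C\mu^{n/4},\qquad M\|\phi\|_{2q'}^2\ge c\mu.\tag{3.10}
\]}

{\it Proof of Lemma 3.3.} The embedding $H_0^1\subset L^{2q'}$ is compact. So by (3.5) the supremum (1.3) is attained at some $\phi\in H_0^1$, and we may take $\phi\ge0$. Let $V=V_\phi$, as in (2.4). Then $B(v,v)+(Vv,v)\ge-\Lambda\|v\|^2$ for all $v$, with equality at $\phi$. This gives the eigenvalue equation.

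The first bound in (3.10) follows from (3.5) and (3.6). The second is (3.8) for the solution $\exp(\Lambda t)\phi$, and it shows that $V$ is bounded. The third follows from (3.6), because $M\|\phi\|_{2q'}^2=\Lambda+B(\phi,\phi)\ge\Lambda+\lambda_1$. \endpf

\medskip
{\bf Proposition 3.4.} {\it There is $C_2=C_2(L_0,\Omega,q)\ge1$ with the following property. If $\nu\ge C_2\mu$, then some bounded time-independent potential $g$ with $\|g\|_q\le M$ satisfies
\[
\|\Pi U_g(1/\nu,0)\phi\|\ge c(\mu/\nu)^\sigma .
\]}

Up to its sign, the potential is supplied by the following claim. It oscillates when $q\ge2$ and concentrates when $q<2$.

\medskip
{\bf Claim 3.5.} {\it If $\nu\ge\mu$, there is a bounded $g$ with $\|g\|_q\le M$ such that $G=g\phi$ belongs to $H_0^1$ and
\[
\|\Pi G\|\ge c\mu^\sigma\nu^{1-\sigma},\qquad\|\nabla G\|\le C\nu^{1/2}\|\Pi G\|.\tag{3.11}
\]}

{\it Proof of Claim 3.5.} {\it Case $q\ge2$.} Here $\sigma=1$. Put $\zeta=M\phi^{1+2/q}\in H_0^1$. The measure $\phi^2dx$ has mass one and $q'\le2$, so
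\[
\|\zeta\|=M\|\phi^{2/q}\|_{L^2(\phi^2dx)}\ge M\|\phi^{2/q}\|_{L^{q'}(\phi^2dx)}=M\|\phi\|_{2q'}^2\ge c\mu .
\]
Also, by (3.10),
\[
\|\nabla\zeta\|\le2M\|\phi\|_\infty^{2/q}\|\nabla\phi\|\le C\mu^{3/2}\le C\nu^{1/2}\|\zeta\|.
\]
Plancherel's theorem and (3.4) give
\[
\int_{{\bf R}^n}\|P(\zeta\exp(i\xi\cdot x))\|^2d\xi=(2\pi)^n\int_\Omega\zeta^2\sum_{j\le K}X_j^2\,dx\le C\nu^{n/2}\|\zeta\|^2 .
\]
Averaging over a large ball, we find $\xi$ with $|\xi|\le C\nu^{1/2}$ at which the integrand on the left is at most $\|\zeta\|^2/2$. Hence $\|\Pi(\zeta\eta)\|\ge\|\zeta\|/2$ for $\eta=\cos(\xi\cdot x)$ or for $\eta=\sin(\xi\cdot x)$. Take $g=M\phi^{2/q}\eta$. Then $\|g\|_q\le M$, $G=\zeta\eta$ and $\|\nabla G\|\le C\nu^{1/2}\|\zeta\|$. This gives (3.11).

{\it Case $q<2$.} Let $\theta=\varepsilon\mu^{n/4}$ and $\chi=(\phi-\theta)_+\in H_0^1$. Where $\phi>2\theta$ we have $\phi\le2\chi$. So (3.10) gives
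\[
c\mu^{n(q'-1)/2}\le\int_\Omega\phi^{2q'}dx\le(2\theta)^{2q'-2}+C\mu^{n(q'-1)/2}\|\chi\|^2 .
\]
For a small fixed $\varepsilon$ this shows $\|\chi\|\ge c$. Hence $\|\nabla\chi\|^2\le C\mu\|\chi\|^2$.

Fix a nonzero smooth $\psi$ supported in the unit ball, and put $\psi_y(x)=\psi((x-y)/h)$. By Fubini's theorem,
\[
\int_{{\bf R}^n}\|\nabla(\psi_y\chi)\|^2dy\le Ch^n\big(\|\nabla\chi\|^2+h^{-2}\|\chi\|^2\big)\le C\nu\int_{{\bf R}^n}\|\psi_y\chi\|^2dy .
\]
So for some $y$ we have $\psi_y\chi\ne0$ and $\|\nabla(\psi_y\chi)\|\le C\nu^{1/2}\|\psi_y\chi\|$. Let $g$ be the positive multiple of $\psi_y\chi/\phi$ with $\|g\|_q=M$, where the quotient is zero on $\{\chi=0\}$. It is bounded, and $G=g\phi$ is a multiple of $\psi_y\chi$. Since $|g|\le|G|/\theta$, H\"older's inequality on the ball gives
\[
M\theta\le\|G\|_q\le Ch^{n(\frac1q-\frac12)}\|G\|\le C\nu^{\sigma-1}\|G\| .
\]
Here $M\theta=\varepsilon\mu^\sigma$, and $\|\Pi G\|\ge\|G\|/2$ by (3.4). This proves (3.11). \endpf

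\medskip
{\it Proof of Proposition 3.4.} Take $g$ from Claim 3.5. Put $\delta=1/\nu$, $u_\pm(t)=U_{\pm g}(t,0)\phi$ and $w_\pm=u_\pm-\phi$. Then
\[
\partial_tw_\pm+L_0w_\pm=\mp gw_\pm+(V\mp g+\Lambda)\phi,\qquad w_\pm(0)=0 .
\]
The number $N=\max_\pm\sup_{t\le\delta}\|w_\pm(t)\|_r$ is finite, because $g$ and $\phi$ are bounded. Since $\|S(t)\|_{\rho\to r}\le Ct^{\gamma-1}$, Duhamel's formula gives
\[
N\le C(\mu/\nu)^\gamma(N+\|\phi\|_r)+C(\mu/\nu)\|\phi\|_r .
\]
For large $C_2$ we absorb $N$. By (3.7) and (3.10), we get $MN\le C(\mu/\nu)^\gamma\mu^\sigma$.

Subtracting the Duhamel formulas for $u_\pm$, we find
\[
\Pi(u_--u_+)(\delta)=2\int_0^\delta S(t)\Pi G\,dt+\int_0^\delta\Pi S(\delta-t)\big[g(w_++w_-)(t)\big]dt .
\]
By (3.3), the last term has norm at most $C\nu^{-\sigma}MN\le C(\mu/\nu)^{\sigma+\gamma}$.

For the first term, let $z=\Pi G/\|\Pi G\|$. By (3.1) and (3.11), $B(z,z)\le C\nu$. Jensen's inequality gives $(S(t)z,z)\ge\exp(-tB(z,z))\ge c$ for $t\le\delta$. So the first term has norm at least $c\|\Pi G\|/\nu\ge c(\mu/\nu)^\sigma$. For large $C_2$ it dominates the last term. Therefore one of the potentials $\pm g$ has the required property. \endpf

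\medskip
{\it Proof of Theorem 1.3.} If $\Lambda<0$, every $K$ is admissible by (2.2) and (2.3). Let $\Lambda\ge0$. Then $\nu_*\ge1$, and (1.5) says that $1+K_0$ is comparable with $\nu_*^{n/2}$. The upper bound is Proposition 3.2. For the lower bound we distinguish two cases, with a large constant $A=A(L_0,\Omega,q)$.

{\it Case $\Lambda T\ge A$.} Consider any $K$ such that
\[
\nu\ge C_2\mu,\qquad \nu T\ge2,\qquad\lambda_{K+1}>0.\tag{3.12}
\]
Let $e=V$ for $t<T/2-1/\nu$, and let $e$ be the potential of Proposition 3.4 afterwards. Since $\Lambda/\nu\le C$, there is $c_1=c_1(L_0,\Omega,q)>0$ with
\[
\|\Pi U_e(T/2,0)\phi\|\ge c(\mu/\nu)^\sigma\exp\big(\Lambda(T/2-1/\nu)\big)\ge(c_1\nu_*/\nu)^\sigma .
\]
Now choose $K+1=\lfloor(c_1\nu_*)^{n/2}\rfloor$. We have $\nu_*\ge\mu\exp(A/(2\sigma))$ and $\mu T\ge cA$. So, for large $A$, this $K$ satisfies $c_1\nu_*/4\le\nu\le c_1\nu_*$ and (3.12). By Lemma 2.3(a) it is not admissible. Hence $K_0\ge K+1\ge c\nu_*^{n/2}$.

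{\it Case $\Lambda T<A$.} Here $\nu_*\le C\mu$. For a given $K$, translate and dilate a fixed test function to obtain $\psi$ with $\|\psi\|=1$, supported in a ball of radius $h$ in $\Omega$. By (3.1) and (3.4), the bounded function $v=\Pi\psi$ satisfies
\[
B(v,v)\le C\nu,\qquad M\|v\|_{2q'}^2\ge\tfrac14M\|\psi\|_{2q'}^2\ge c\mu^\gamma\nu^{1-\gamma}.
\]
Thus $B(v,v)\le M\|v\|_{2q'}^2$ whenever $\nu\le c_2\mu$, for a small constant $c_2$. If $\mu$ exceeds a suitable constant, the largest such $K$ has $\lambda_{K+1}>0$. Lemma 2.3(b) then gives $K_0\ge c\mu^{n/2}$. For the remaining values of $\mu$, the inequality $1+K_0\ge1$ suffices. \endpf

\medskip
{\it Proof of Corollary 1.4.} Take logarithms in (1.5) and use Lemma 2.1(b). \endpf

\medskip
{\bf Example 3.6.} Consider $u_t-u_{xx}+e(x,t)u=f$ on $(0,\pi)$, with $|e|\le M$ and $M\ge1$. If $e$ does not depend on $x$, the modes decouple, and every $K\ge\lfloor\sqrt M\rfloor$ gives unique solvability. For the whole class we have $\Lambda=M-1$ and $\sigma=1$. So, with absolute constants,
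\[
c\sqrt M\exp\big((M-1)T/4\big)\le1+K_0\le C\sqrt M\exp\big((M-1)T/4\big).
\]

\section{Existence and uniqueness of the solution to $(P)$}

We now work under the assumptions of Theorem 1.5. Constants may also depend on $M,T,K$ and $\omega$.

We use the following result of Koch and Tataru [8, Theorems 1 and 2, and the weak unique continuation statement following them]. Let $a^{ij}$ be Lipschitz, and let $u\in L^2_tH^1_x$ solve $u_t-D_j(a^{ij}D_iu)+Vu=0$ near $(x_0,t_0)$. Suppose that $V$ has sufficiently small norm there in
\[
L^1_tL^\infty_x+L^\infty_tL^{n/2}_x\ \ (n\ge3),\qquad L^s_tL^{s'}_x,\ 1\le s<\infty\ \ (n=2),\qquad L^2_tL^1_x\ \ (n=1).
\]
If $u(\cdot,t_0)$ vanishes on an open set whose closure contains $x_0$, then it vanishes near $x_0$.

For $q>n/2$, the potential $V=a^0+e$ has the required smallness on small cylinders, by H\"older's inequality. For $q=n/2$ it does so when $M$ is small; we also require $M<M_c$. Since $\Omega$ is connected,
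\[
\text{a solution of (1.1) with }f=0\text{ which vanishes on }Q^\omega\text{ is zero.}\tag{4.1}
\]

{\bf Lemma 4.1.} {\it Every $K$-approximate periodic solution with $e\in{\cal M}_q$ satisfies $\|u(0)\|\le C(\|u\|_{L^2(Q^\omega)}+\|f\|_Y)$, with $C$ independent of $e$.}

\medskip
{\it Proof of Lemma 4.1.} Otherwise there are such solutions with $\|u_m(0)\|=1$, $f_m\to0$ in $Y$, and $u_m\to0$ in $L^2(Q^\omega)$. The limit in Lemma 2.2 is zero by (4.1). Hence $Pu_m(0)\to0$ and $\Pi u_m(0)=\Pi u_m(T)\to0$ strongly, a contradiction. \endpf

\medskip
Let $(e,a_I)$ be a minimizer for $d$, with state $u$. For $g\in Y$, let $w_g$ solve (1.1), (1.2) with potential $e$, source $g$ and $Pw_g(0)=0$. By (1.4), there is a unique $p\in L^2(0,T;H_0^1)$ such that
\[
\int_0^T\langle g,p\rangle\,dt=\int_{Q^\omega}(u-\widetilde u)w_g\,dxdt\qquad\text{for all }g\in Y.\tag{4.2}
\]
Every function in $C_c^\infty(Q)$ is of the form $w_g$. Therefore
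\[
-p_t+L_0p+ep=(u-\widetilde u)1_{Q^\omega},\tag{4.3}
\]
and in particular $p\in W$. We call $p$ the adjoint state.

\medskip
{\bf Lemma 4.2.} {\it For $d$ outside a thin set, all minimizers have the same adjoint state $p$ and the same restriction $u|_{Q^\omega}$. The function $F(d)=\inf J(e,a_I;d)$ is continuous on $Z$.}

\medskip
{\it Proof of Lemma 4.2.} For fixed $(e,a_I)$, the function $J(e,a_I;\cdot)$ is a quadratic polynomial on $Z$. By (1.4), its quadratic part is at most $C\|d\|_Z^2$, uniformly in $(e,a_I)$. Hence $\Phi(d)=C\|d\|_Z^2-F(d)$ is a supremum of convex functions. It is finite and locally bounded above, so it is convex and continuous.

Take a dense sequence of nonzero vectors $\xi_j\in Z$, and put
\[
E_{jk}=\{d:\ \Phi(d+s\xi_j)+\Phi(d-s\xi_j)-2\Phi(d)\ge s/k\ \text{ for all }s>0\}.
\]
These sets are closed. A convex function of one variable has at most countably many corners, so $E_{jk}$ meets each line parallel to $\xi_j$ in an at most countable set. Outside the thin set $\bigcup E_{jk}$, the function $F$ has a two-sided derivative in each direction $\xi_j$.

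Let $d$ be such a point, and let $(e,a_I)$ be a minimizer for $d$. The function $J(e,a_I;\cdot)-F$ is nonnegative and vanishes at $d$. So $J(e,a_I;\cdot)$ and $F$ have the same derivatives at $d$ in all the directions $\xi_j$. By density, the gradient of $J(e,a_I;\cdot)$ at $d$ is the same for all minimizers. By (4.2), this gradient is $(2p,\,-2(u|_{Q^\omega}-\widetilde u))$. \endpf

\medskip
{\bf Lemma 4.3.} {\it For $d$ outside a thin set, every minimizer satisfies $\|u(t)p(t)\|_{q'}>0$ for a.e.\ $t$, and
\[
e=M\,\frac{|up|^{q'-1}\,{\rm sgn}(up)}{\|u(t)p(t)\|_{q'}^{q'-1}}\qquad\text{a.e. in }Q.\tag{4.4}
\]}

{\it Proof of Lemma 4.3.} Consider
\[
E_k'=\{d:\ |\{f=0\}|\ge1/k\},\qquad E_k''=\{d:\ |\{t:\|\widetilde u(t)\|_{H^1(\omega)}\le k\}|\ge1/k\}.
\]
These sets are closed. To see this, pass to an a.e.\ convergent subsequence, and use $|\limsup A_m|\ge\limsup|A_m|$ together with the lower semicontinuity of the $H^1$ norm on $L^2(\omega)$.

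Along a line with direction $(1,0)$, the sets $\{f=0\}$ are pairwise disjoint. So the line meets $E_k'$ in finitely many points. The same holds for $E_k''$ and the direction $(0,\eta)$, where $\eta\in L^2(\omega)\setminus H^1(\omega)$ does not depend on $t$. Thus, outside a thin set,
\[
f\ne0\ \text{ a.e. in }Q,\qquad \widetilde u(t)\notin H^1(\omega)\ \text{ for a.e. }t.\tag{4.5}
\]

Assume (4.5). We have $f-(a^0+e)u\in L^\alpha(Q)$ with $\alpha=2q/(q+1)\in(1,2)$. As the $a^{ij}$ are Lipschitz, it follows that $u_t$ and $D_x^2u$ belong to $L^\alpha_{\rm loc}(Q)$. Indeed, one applies the $W_\alpha^{2,1}$ estimate [9, Chapter IV] to mollifications of a cut-off of $u$; the commutators are bounded in $L^2$ by Friedrichs' lemma. Consequently $u_t$, $\nabla u$ and $D_x^2u$ vanish a.e.\ on $\{u=0\}$, and so does $f$. Hence $u\ne0$ a.e.\ in $Q$.

The map $t\mapsto p(t)$ is absolutely continuous with values in $H^{-1}$. So $p_t(t)=0$ at almost every $t$ for which $p(t)=0$. At almost all of these times, (4.3) gives $\widetilde u(t)=u(t)|_\omega\in H^1(\omega)$. By (4.5) they form a null set. This proves the first assertion.

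Let $e'\in{\cal M}_q$ and $0<s\le1$. Let $u_s$ be the state for $(e+s(e'-e),a_I)$. Then $u_s-u=w_g$ with $g=-s(e'-e)u_s$. By (1.4), $u_s-u=O(s)$ in $L^2(0,T;H_0^1)$. Minimality and (4.2) give
\[
0\le J(e+s(e'-e),a_I;d)-J(e,a_I;d)=-2s\int_Q(e'-e)up\,dxdt+O(s^2).
\]
So $\int_Qeup\ge\int_Qe'up$. Taking for $e'$ the right side of (4.4), we get
\[
\int_Qeup\,dxdt\ge M\int_0^T\|u(t)p(t)\|_{q'}dt.
\]
Thus equality holds in H\"older's inequality for a.e.\ $t$. Since $1<q<\infty$, this forces (4.4). \endpf

\medskip
{\it Proof of Theorem 1.5.} (i) By Lemma 4.1, the initial states of a minimizing sequence are bounded. Lemma 2.2 lets us pass to the limit in (1.1), (1.2) and $J$.

(ii) Let $d$ lie outside the thin sets of Lemmas 4.2 and 4.3. Let $(e_1,a_I^1)$ and $(e_2,a_I^2)$ be minimizers, with states $u_1,u_2$. They have the same adjoint state $p$, and $u_1=u_2$ on $Q^\omega$. Subtracting the two equations (4.3) gives $(e_1-e_2)p=0$. On $\{p=0\}$ both potentials vanish, by (4.4). Hence $e_1=e_2$ a.e.\ in $Q$. Now (4.1) applies to $u_1-u_2$, and gives $a_I^1=a_I^2$. Formula (4.4) also shows that $\|e^*(\cdot,t)\|_q=M$ for a.e.\ $t$.

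Let $d_m\to d$, with minimizers $(e_m,a_I^m)$. By Lemmas 4.1 and 2.2 and the continuity of $F$, every subsequence has a further subsequence converging to a minimizer for $d$. So $a_I^m\to a_I^*$, and $e_m\to e^*$ weakly in $L^q(Q)$. Moreover,
\[
\|e_m\|_{L^q(Q)}\le MT^{1/q}=\|e^*\|_{L^q(Q)}.
\]
The uniform convexity of $L^q(Q)$ makes the convergence strong.

(iii) Fix $f$, and let ${\cal R}\subset L^2(Q^\omega)$ be the set of restrictions of all states. By Lemmas 4.1 and 2.2, ${\cal R}$ is boundedly compact: each bounded sequence in ${\cal R}$ has a subsequence converging in ${\cal R}$. We use the theorem of Efimov and Stechkin [4, Chapter 12]. It states that a boundedly compact subset of a Hilbert space is convex if every point of the space has a unique nearest point in it.

Suppose that ${\cal R}$ is convex. For a constant $s$ with $|s|\le M|\Omega|^{-1/q}$, the function $z_s=\exp(-(\lambda_1+s)t)X_1$ solves (1.1) with $e=s$ and $f=0$. It satisfies $\Pi z_s=0$, because $K\ge1$. So ${\cal R}$ contains a line with direction $z_s|_{Q^\omega}$. A closed convex set containing a line is invariant under translations along that line. The functions $z_s|_{Q^\omega}$ are linearly independent, since $X_1\not\equiv0$ on $\omega$ by (4.1). Thus ${\cal R}$ contains an affine space of infinite dimension, which contradicts bounded compactness.

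Hence some $\widetilde u$ has two distinct nearest points in ${\cal R}$. For a fixed potential, the restricted states form an affine space, in which the nearest point is unique. The two minimizers therefore have different potentials. \endpf

\end{document}
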